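# PhaseAlign: Random-Phase Spectral Alignment and the Limits of Transfer from Many Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral transfer estimates the leading eigenspace of a target graph by aligning and averaging the eigenspaces of $J$ source graphs. The guarantee for SpecBridge pays for the average source–target distance $H$, even when the deviations of the sources cancel. We determine how much of this cost can be removed, for any $J$, in the model used to analyze SpecBridge: independent edges on $N$ nodes, a fixed subspace dimension, and an eigengap of at least a small fixed fraction of the degree $d\ge5\log N$. Let $p$ bound the edge probabilities, and let $b$ bound the error of the noiseless Procrustes aggregate. For $H$ below a small constant and $b\ge(Jd)^{-1/2}$, the minimax risk is
$$(Jd)^{-1/2}+\min\{d^{-1/2},\,H,\,b+p/d\},$$
up to constants when $H\ge\sqrt{p/d}$ and up to a factor $\log(d/p)$ otherwise. The upper bound multiplies every edge by a random complex number, which lowers the bias of an eigenprojector from order $1/d$ to order $p/d$. The lower bound constructs two source populations, with no low-rank restriction, that have different mean eigenspaces but generate exactly the same distribution of graphs. No number of sources can tell them apart.

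## 1 Introduction

One sparse graph carries limited information about its own eigenspace. With expected degree $d$, the estimation error is of order $d^{-1/2}$. Related graphs from other periods, regions or views offer more information, but each has a slightly different eigenspace. If these eigenspaces scatter around the target, their average can be far closer to it than any one of them.

SpecBridge (Anonymous, 2026), building on Guo et al. (2026), rotates each empirical source basis toward the target basis, averages the results, and shrinks the target toward that average. Under a concentration assumption, and for a fixed number $J$ of sources that are all informative, its Theorem 2 bounds the error by a constant times
$$\sqrt{\frac{\log N}{Jd}}+\min\{d^{-1/2},H\},\tag{1}$$
where $H$ is the average source–target distance. This bound gives no credit for cancellation. Improving it leads to two questions.

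**Can averaging exploit cancellation?** Averaging adjacency matrices does not, because sources with larger eigenvalues pull harder. Averaging empirical eigenspaces does so only partly, because each has a bias of order $1/d$. That bias depends on all the unknown edge variances, and each source is observed only once.

**What error remains with unlimited sources?** A binary edge reveals the mean of its probability across sources, but not its variance. Since eigenspaces are nonlinear in the edge probabilities, this hidden variance can move the mean eigenspace.

Both answers are governed by the ratio $p/d$ of the largest edge probability to the degree. Our estimator, PhaseAlign, gives each edge a random complex weight whose mean is one and whose higher moments vanish. Every term of a perturbation series that uses an edge twice then has mean zero.

We make three contributions, all in the independent-edge model of Appendix A.1. (1) **Optimal debiasing from one graph.** Random phases give bias $O(p/d)$ for bounded holomorphic functionals of the edge-probability matrix. For the eigenprojector, no estimator has worst-case bias of smaller order. (2) **A transfer bound that credits cancellation.** For $H$ below a small constant and every $J$, PhaseAlign has error $O((Jd)^{-1/2}+b+p/d)$, where $b$ is the error of the noiseless aggregate. In an explicit sparse example its error is $O(1/N)$, while the SpecBridge subspace estimator has error at least $c/d$. (3) **A lower bound for all estimators.** For $b\ge(Jd)^{-1/2}$, the term $H$ in (1) can be replaced by $\min\{H,b+p/d\}$ and by nothing smaller, up to one logarithm when $H<\sqrt{p/d}$.

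## 2 Related Work

**Spectral transfer and aggregation.** Fan et al. (2019) and Charisopoulos et al. (2021) analyze one-shot eigenspace averaging, and iterated Procrustes averaging is due to Gower (1975). For networks, Arroyo et al. (2021) and Zheng & Tang (2022) identify a bias that averaging over layers does not reduce. Guo et al. (2026) allow a growing number of block-model sources, under a condition that becomes $J\lesssim d\log N$ when there is no privacy noise. Lei & Lin (2023) debias squared adjacency matrices when all layers share their communities. Ma et al. (2026) prove minimax rates for subspace transfer between noisy low-rank matrices in terms of the source–target distance. Our bounds separate that distance from the net bias, need no low-rank structure, and hold for every $J$.

**Bias reduction and its limits.** Liu et al. (2026) describe the eigenspace bias caused by heterogeneous noise, and discuss oracle and plug-in corrections for low-rank signals. Chen et al. (2021) and Bordenave et al. (2023) show that asymmetry improves spectral estimates. Their methods are the closest in spirit to ours. Complex noise as a debiasing device goes back to Stefanski (1989), for Gaussian errors. Our phase distribution is a classical Riesz product. Using it to discard repeated edges is related to the random signs of Godsil & Gutman (1981) and the self-avoiding walks of Massoulié (2014).

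The lower bound uses moment-matching priors (Lepski et al., 1999). Its Gaussian part adapts the classical ambiguity of errors-in-variables models with unknown diagonal noise (Reiersøl, 1950). To our knowledge, the sharp bias $p/d$ and the resulting transfer rate are new.

## 3 Methodology

**Notation and Problem Statement.** We observe a target graph $A_f$ and source graphs $A_1,\dots,A_J$ on $N$ nodes, with independent edges and means $P_j=\mathbb EA_j$. Each $P_j$ lies in a class $\mathcal P$ with entries at most $p$, row sums at most $d$, and $K$th eigengap at least $\kappa d$. The basis $U_j^\star$ spans the eigenspace of the $K$ largest eigenvalues of $P_j$.

Write $\|\cdot\|$ for the operator or Euclidean norm, $\operatorname{dist}(U,V)=\|UU^\top-VV^\top\|$, and $\operatorname{qf}$ for the orthonormal factor of a thin QR decomposition. Let $Z_r^\star$ be the Procrustes rotation of $U_r^\star$ toward $U_f^\star$, and set
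$$h_r=\operatorname{dist}(U_r^\star,U_f^\star),\qquad \overline U^\star=\operatorname{qf}\Big(\frac1J\sum_rU_r^\star Z_r^\star\Big),\qquad \tau=\frac pd\in\Big[\frac1N,\frac1d\Big].$$
The class $\Theta(H,b)$ contains the tuples $(P_f,P_1,\dots,P_J)$ that satisfy Assumptions 1–2 in Appendix A.1 and
$$\frac1J\sum_rh_r\le H,\qquad \operatorname{dist}(\overline U^\star,U_f^\star)\le b.$$
We study the minimax risk over all estimators, including randomized ones:
$$\mathcal R(H,b)=\inf_{\widehat U}\sup_{\Theta(H,b)}\mathbb E\operatorname{dist}(\widehat U,U_f^\star).$$
Taking $p=1$ gives the model of SpecBridge's Assumptions 1–2, with $d\asymp N\rho$ for density $\rho$ and with $J$ unrestricted. When all edge probabilities are $O(\rho)$, one can take $\tau\asymp1/N$. Constants depend only on $K$ and $\kappa$ unless indicated, and $N$ is sufficiently large.

### 3.1 Random-Phase Graph Construction

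For each pair $u<v$, independently draw $\varphi_{uv}\in[0,2\pi]$ with density $(1+\cos\varphi)/(2\pi)$. Put $\xi_{uv}=\xi_{vu}=2e^{i\varphi_{uv}}$. Then
$$\mathbb E\xi_{uv}=1,\qquad \mathbb E\xi_{uv}^k=0\quad(k\ge2).\tag{2}$$
We replace a graph $A$ by the entrywise product $M=A\circ\xi$. This matrix is complex symmetric, and in general not Hermitian. Let $\Pi(M)$ be its Riesz spectral projector for the $K$ eigenvalues of largest real part, defined when the $K$th and $(K+1)$st real parts differ.

### 3.2 Graph Spectral Alignment

For a projector $\Pi$ and a basis $V$, define
$$W(\Pi,V)=\Pi V\,(V^\top\Pi V)^{-1/2},\tag{3}$$
using the principal square root. If $\Pi=UU^\top$ is a real orthogonal projector, this is $U$ after Procrustes rotation toward $V$.

PhaseAlign draws independent phases for each source and computes $\Pi(M_r)$ once. Starting from the leading $K$ eigenvectors $V_0$ of $A_f$, it performs $\lceil\log_2N\rceil$ updates
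$$V_{k+1}=\operatorname{qf}\Big(\frac1J\sum_r\operatorname{Re}W(\Pi(M_r),V_k)\Big).\tag{4}$$
A summand is set to zero if it is undefined or has norm above $N$. A rank-deficient update is skipped. The last iterate is $\widehat U_{\rm PA}$. The procedure uses none of $d,p,\kappa,H,b$.

**Theoretical guarantees.** We first bound the bias from one graph, then analyze the aggregate, and finally give the minimax rate. Proofs are in Appendix A.

**Proposition 1 (Optimal debiasing).** *Let $A$ satisfy Assumption 1 with mean $P$.*

*(a) Fix $\varepsilon\in(0,1)$. Let $F$ be holomorphic on the complex symmetric matrices $M$ with $\|M-P\|<\varepsilon d$, with values in the unit ball of a finite-dimensional normed space. Let $\widetilde M=A\circ\xi$ if $\|A\circ\xi-P\|\le\varepsilon d/2$, and $\widetilde M=P$ otherwise. For $N\ge N_0(\varepsilon)$,*
$$\mathbb P(\widetilde M\ne A\circ\xi)\le N^{-3},\qquad\|\mathbb EF(\widetilde M)-F(P)\|\le C_\varepsilon\tau,\qquad\mathbb E\|F(\widetilde M)-F(P)\|^2\le \frac{C_\varepsilon}d.$$

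*(b) If $\kappa\le1/(256K)$, then over all integrable estimators $\widehat\Pi(A)$,*
$$\inf_{\widehat\Pi}\sup_{P\in\mathcal P}\|\mathbb E\widehat\Pi-\Pi(P)\|\asymp\tau.$$

Part (a) applies to the composition of the eigenprojector with (3), so it also controls the bias introduced by alignment.

**Theorem 1 (Transfer with cancellation).** *There is a constant $H_0>0$ such that, for all $J\ge1$, $H\le H_0$ and $b\ge0$,*
$$\sup_{\Theta(H,b)}\mathbb E\operatorname{dist}(\widehat U_{\rm PA},U_f^\star)\le C\Big\{\frac1{\sqrt{Jd}}+b+\tau\Big\}.$$

Thus even sources at a small constant distance from the target are useful, provided their deviations cancel.

**Theorem 2 (Minimax rate).** *Suppose $\kappa\le1/(256K)$, $J\ge1$, $0\le H\le H_0$ and $b\ge(Jd)^{-1/2}$. Let $\ell=1$ if $H\ge\sqrt\tau$, and $\ell=\log(1/\tau)$ otherwise. Then*
$$\mathcal R(H,b)\le C\Big\{\frac1{\sqrt{Jd}}+\min\Big(\frac1{\sqrt d},H,b+\tau\Big)\Big\},\tag{5}$$
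$$\mathcal R(H,b)\ge c\Big\{\frac1{\sqrt{Jd}}+\min\Big(\frac1{\sqrt d},H,b\Big)+\frac{\min(H,\tau)}{\ell}\Big\}.\tag{6}$$

The two bounds differ by a factor $O(\ell)$. In particular, for $\sqrt\tau\le H\le H_0$ and $b=(Jd)^{-1/2}$,
$$\mathcal R(H,b)\asymp\frac1{\sqrt{Jd}}+\frac pd.\tag{7}$$
In this regime the rate $(Jd)^{-1/2}$ is attainable exactly when $J=O(d/p^2)$. The threshold is $J\asymp d$ in the unrestricted model and $J\asymp N^2/d$ when $p\asymp\rho$.

SpecBridge's Assumption 3 posits that $\overline U^\star$ is estimated to accuracy $\sqrt{\log N/(Jd)}$. By (7) and the triangle inequality, no estimator has that worst-case risk once $J\gg d\log N/p^2$.

**Remark 1 (Scope of the guarantees).** These results concern subspace estimation with independent edges. They do not cover thresholded graphs of learned embeddings, or forecasting error. They do not contradict SpecBridge's theorems, which fix $J$. Bound (5) is attained by choosing among three estimators according to the class parameters.

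## 4 Examples

We compare PhaseAlign analytically with two baselines. Both examples use $K=1$ and the unit vectors $x\perp z$ and matrices $P(E)$ of Appendix A.3.1. The leading eigenvector of $P(E)$ comes from a bipartite block proportional to $xx^\top+E$.

**Pooling adjacency matrices.** Take the target $P(0)$, and put $x_\pm=x\cos\delta\pm z\sin\delta$ for a small $\delta>0$. Give half of the sources the block $x_+x_+^\top$ and half the block $0.99\,x_-x_-^\top$. Then $H=\sin\delta$ and $b=0$. The average of the two blocks has its leading eigenvector at an angle $\phi$ from $x$, where $\tan2\phi=\tan(2\delta)/199$. Pooling therefore has error of order $H$ even without noise.

**Averaging empirical eigenspaces.** The SpecBridge estimator averages the aligned leading eigenvectors $\hat u_r$ of the $A_r$ and normalizes the result to a unit vector $\bar u$. Its weights are
$$w_r\propto\Big(\hat h_r^2+\frac{c_1\varsigma}{N\tilde\rho_r}\Big)^{-1}.$$
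Here $\hat h_r=\operatorname{dist}(\hat u_r,\hat u_f)$, $c_1>0$ is fixed, $\varsigma=\max\{1,(\log N)/J\}$, and $\tilde\rho_r$ is the empirical density with a floor of at most half the population density. The output $\widehat U(\lambda)$ is the leading eigenvector of $\hat u_f\hat u_f^\top+\lambda\bar u\bar u^\top$.

**Proposition 2 (Saturation with perfect sources).** *Let all $J+1$ graphs have mean $P(0)$. Suppose $p\to0$, $d/\log N\to\infty$, and $J$ is at most polynomial in $N$. With probability tending to one,*
$$\inf_{\lambda\in[0,\infty]}\operatorname{dist}(\widehat U(\lambda),U_f^\star)\ge c/d.$$

This applies the known second-order bias of Section 2 to the complete estimator. Take $d=\log^2N$, $p=d/N$ and $J=N^2$. SpecBridge then has error at least $c/\log^2N$, while Theorem 1 gives $O(1/N)$ for PhaseAlign.

## 5 Conclusion & Limitations

In the independent-edge model, the heterogeneity cost of spectral transfer can be capped at the net bias plus $p/d$. Random phases attain this cap, and indistinguishable source populations show that the extra term is necessary. **Limitations and Future Works.** A logarithmic gap remains for $H<\sqrt{p/d}$. The lower bound requires $b\ge(Jd)^{-1/2}$ and uses matrices of high rank, so exactly low-rank models may admit smaller errors. The upper bound requires small average heterogeneity.

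## A Theoretical Results

### A.1 Assumptions

Fix $K\ge1$ and $\kappa\in(0,1)$. Throughout, $0<p\le1$ and $5\log N\le d\le pN$.

**Assumption 1 (Graph model).** Each $P_j$ is symmetric, with zero diagonal, entries in $[0,p]$, row sums at most $d$, and average row sum at least $\kappa d$. The upper-triangular entries of all the symmetric matrices $A_j$ are independent Bernoulli variables with these means.

**Assumption 2 (Eigengap and alignment).** Each $P_j$ has $\lambda_K(P_j)-\lambda_{K+1}(P_j)\ge\kappa d$. Each source has $\sigma_K(U_r^{\star\top}U_f^\star)\ge\kappa$.

The class $\mathcal P$ consists of the matrices that satisfy Assumption 1 and the eigengap condition.

### A.2 Proofs of the upper bounds

#### A.2.1 Three standard facts

**Matrix norms.** Let $X$ be symmetric with independent centered upper-triangular entries. Suppose $|X_{uv}|\le s_*$ and $\max_u\sum_v\mathbb E|X_{uv}|^2\le s^2$. Bandeira & van Handel (2016, Corollary 3.12 and Remark 3.13), applied to real and imaginary parts, give
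$$\mathbb P(\|X\|\ge Cs+t)\le2Ne^{-t^2/(Cs_*^2)}.$$
Integrating this tail yields
$$(\mathbb E\|X\|^k)^{1/k}\le C\big(s+s_*\sqrt{k+\log N}\big).\tag{8}$$
For $X=A-P$ or $X=A\circ\xi-P$, we may take $s=2\sqrt d$ and $s_*=3$. Hence
$$\mathbb P(\|X\|>C\sqrt d)\le2Ne^{-d}\le N^{-3}.\tag{9}$$

**Davis–Kahan.** Let a real symmetric $P$ have leading basis $U$ and $K$th eigengap at least $g$. If $X$ is real symmetric and $\|X\|\le g/2$, the leading eigenspace of $P+X$ is within distance $2\|XU\|/g$ of $U$.

**Riesz projectors.** For $P\in\mathcal P$, let $\Gamma$ be the circle with diameter $[(\lambda_K+\lambda_{K+1})/2,\,2d]$. Its distance from the spectrum is at least $\kappa d/2$. If $\|M-P\|<\kappa d/4$, every eigenvalue of $M$ is within $\kappa d/4$ of one of $P$. By continuity, $\Gamma$ encloses exactly the $K$ eigenvalues of $M$ with largest real part. Thus $\Pi(M)=(2\pi i)^{-1}\oint_\Gamma(w-M)^{-1}dw$ is holomorphic on this ball. The resolvent identity gives
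$$\|\Pi(M)-\Pi(P)\|\le C\|M-P\|/d.\tag{10}$$

#### A.2.2 Proof of Proposition 1(a) and the upper bound in (b)

Write $M=A\circ\xi$, $R=\varepsilon d$ and $y=\|M-P\|/R$. The probability bound follows from (9).

Expand $F(P+X)=\sum_{j\ge0}F_j(X)$ into homogeneous polynomials. Cauchy's estimate on complex lines gives $\|F_j(X)\|\le(\|X\|/R)^j$. Hence $\|F(\widetilde M)-F(P)\|\le2y$, and (8) gives the second-moment bound.

For the bias, let $k=\lceil\log N\rceil$ and $T(M)=\sum_{j<k}F_j(M-P)$. If $y\le1/2$, then $\|F(\widetilde M)-T(M)\|\le2y^k$. If $y>1/2$, this norm is at most $\sum_{j=1}^{k-1}y^j$. Both bounds are at most $(2y)^k$. By (8), for large $N$,
$$\mathbb E\|F(\widetilde M)-T(M)\|\le\Big(\frac{C}{\varepsilon\sqrt d}\Big)^k\le\frac1N\le\tau.\tag{11}$$

The map $T$ is a polynomial in the entries, with no complex conjugates. By (2), a monomial $\prod_eM_e^{k_e}$ over unordered pairs $e$ has mean $\prod_eP_e^{k_e}$ if all $k_e\le1$, and mean zero otherwise. The same is true for $P\circ\xi$. Therefore
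$$\mathbb E\,T(A\circ\xi)=\mathbb E\,T(P\circ\xi).\tag{12}$$

The centered matrix $X=P\circ\xi-P$ has entries at most $3p$ in modulus and row variances at most $3pd$. By (8), $(\mathbb E\|X\|^j)^{1/j}\le C\sqrt{pd}$ for $j\le k$. Since $\mathbb EF_1(X)=0$ and $\tau\le1/d$ is small,
$$\|\mathbb ET(P\circ\xi)-F(P)\|\le\sum_{j\ge2}(C\sqrt\tau/\varepsilon)^j\le C_\varepsilon\tau.$$
Together with (11) and (12), this proves (a).

For (b), use $\operatorname{Re}\Pi(M)$, replaced by zero if it is undefined or has norm above $N$. Apply (a) to a constant multiple of $\Pi$, with $\varepsilon=\kappa/4$. The exceptional event adds at most $2N\cdot N^{-3}\le\tau$ to the bias. ∎

#### A.2.3 Proof of Theorem 1

Write $U=U_f^\star$, $\Pi^\perp=I-UU^\top$ and $\Pi_r=\Pi(P_r)$.

*Local regularity.* The spectrum of $U^\top\Pi_rU$ lies in $[\kappa^2,1]$. By the Cauchy integral for the inverse square root, there is a constant $\delta>0$ such that $W(\Pi,V)$ is holomorphic, bounded by $C$, and $C$-Lipschitz on
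$$\|\Pi-\Pi_r\|\le\delta,\qquad\|V-U\|\le\delta.$$
Let $\eta\le\delta$ be a smaller constant, chosen below. By (10), we can fix $\varepsilon\le\kappa/4$ so that $\|\Pi(M)-\Pi_r\|\le\eta$ whenever $\|M-P_r\|<\varepsilon d$. Define $\widetilde M_r$ as in Proposition 1, and put
$$\widetilde\Pi_r=\Pi(\widetilde M_r),\qquad\widetilde W(V)=\frac1J\sum_r\operatorname{Re}W(\widetilde\Pi_r,V),\qquad W^\star=\frac1J\sum_rW(\Pi_r,U).$$

*Error at the true reference.* Apply Proposition 1(a) to a constant multiple of $M\mapsto W(\Pi(M),U)$ in Frobenius norm. Independence across sources gives
$$\mathbb E\|\widetilde W(U)-W^\star\|_F\le C\{(Jd)^{-1/2}+\tau\}.$$
Also $\|W^\star\|\le1$ and $\operatorname{qf}(W^\star)=\overline U^\star$, so $\|\Pi^\perp W^\star\|\le b$. Thus
$$\mathbb E\|\Pi^\perp\widetilde W(U)\|\le C\{(Jd)^{-1/2}+\tau+b\}.\tag{13}$$

*Contraction.* For orthogonal $O$ we have $W(\Pi,VO)=W(\Pi,V)O$, so (4) is an iteration on subspaces. Parametrize the subspaces near $U$ by
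$$V(X)=(U+X)(I+X^\top X)^{-1/2},\qquad U^\top X=0,\quad\|X\|\le\delta.$$
This map is $C$-Lipschitz. Both $\|V(X)-U\|$ and $\operatorname{dist}(V(X),U)$ are at most $\|X\|$. Put
$$B(X)=U^\top\widetilde W(V(X)),\qquad Y(X)=\Pi^\perp\widetilde W(V(X)).$$
We have $U^\top W^\star=J^{-1}\sum_r(U^\top\Pi_rU)^{1/2}\succeq\kappa I$. After decreasing $\delta$, it follows that $\sigma_K(B(X))\ge\kappa/2$. The column space of $\widetilde W(V(X))$ therefore has coordinate $\Phi(X)=Y(X)B(X)^{-1}$.

Idempotence gives $W(\widetilde\Pi_r,V)=\widetilde\Pi_rW(\widetilde\Pi_r,V)$, and $\|\Pi^\perp\widetilde\Pi_r\|\le h_r+\eta$. Hence $Y$, and then $\Phi$, is bounded by $C(H+\eta)$ and is $C(H+\eta)$-Lipschitz. Choose $\eta$ and $H_0\le\kappa/12$ so that $\|\Phi\|\le\delta/2$ and $\Phi$ is $1/2$-Lipschitz.

*The actual iterates.* Let $\zeta$ be $2N$ times the fraction of sources with $\widetilde M_r\ne M_r$, so that $\mathbb E\zeta\le2N^{-2}$. For every $V(X)$, the average in (4) differs from $\widetilde W(V(X))$ by at most $\zeta$.

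Outside an event of probability $O(N^{-2})$, $\zeta$ is below any fixed small constant, and $V_0$ has a coordinate $X_0$ with $\|X_0\|\le\delta$ by (9). On this event, induction gives $\|X_k\|\le\delta$ and
$$\|X_{k+1}\|\le\tfrac12\|X_k\|+\|\Phi(0)\|+C\zeta.$$
The final error is at most $N^{-1}+C\|\Pi^\perp\widetilde W(U)\|+C\zeta$. Take expectations, and use (13) and $N^{-1}\le\tau$. ∎

#### A.2.4 Proof of (5)

The target's own eigenspace has risk $O(d^{-1/2})$, by (9) and Davis–Kahan. Given Theorem 1, it remains to attain $O((Jd)^{-1/2}+H)$. We use the leading eigenspace of $\bar A=J^{-1}\sum_rA_r$, whose mean is $\bar P$.

Rotating through the principal angles gives orthogonal matrices $Q_r$ that map $\operatorname{span}U_r^\star$ to $\operatorname{span}U$, with $\|Q_r-I\|\le\sqrt2h_r$. The average of the $Q_rP_rQ_r^\top$ has leading basis $U$ and eigengap at least $\kappa d$. It is within $3dH\le\kappa d/4$ of $\bar P$. Hence $\bar P$ has eigengap at least $\kappa d/2$, and its leading basis $U_0$ is within distance $CH$ of $U$.

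Next, $\|\bar A-\bar P\|\le J^{-1}\sum_r\|A_r-P_r\|$. The summands are independent with second moments $O(d)$. By Chebyshev's inequality, $\|\bar A-\bar P\|>\kappa d/4$ has probability $O(1/(Jd))$. Finally, $\mathbb E(\bar A-\bar P)^2$ is diagonal with entries at most $d/J$, so $\mathbb E\|(\bar A-\bar P)U_0\|_F^2\le Kd/J$. Davis–Kahan completes the proof. ∎

### A.3 Proofs of the lower bounds

#### A.3.1 A bipartite submodel

Let $n$ be the largest multiple of 5 with $n\le d/(8Kp)$, and put $\mu=np/4$. Then $n\asymp1/\tau$, $n\ge cd$, $2Kn\le N/4$, and $d/(64K)\le\mu\le d/(32K)$.

Let $x\in\mathbb R^n$ have $4n/5$ coordinates equal to $a=\sqrt{5/(8n)}$ and $n/5$ coordinates equal to $2a$. Let $D$ be diagonal, with $+1$ on the first group and $-1$ on the second. With $z=Dx$,
$$\|x\|=\|z\|=1,\qquad x^\top z=0,\qquad\operatorname{tr}D=3n/5.$$

Let $\mathcal Q$ be the cube of $n\times n$ matrices with entries at most $1/(10n)$ in absolute value. For $E\in\mathcal Q$, we have $\|E\|\le1/10$, and the entries of $xx^\top+E$ lie in $[1/(2n),3/n]$. Put
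$$\mathsf B(E)=\begin{pmatrix}0&xx^\top+E\\xx^\top+E^\top&0\end{pmatrix}.$$
Let $P(E)$ be the direct sum of $\mu\mathsf B(E)$, of $K-1$ copies of $\mu\mathsf B(0)$, and of a block on the remaining nodes. That last block has zero diagonal, constant off-diagonal entries, and row sums $\mu/4$.

The entries of $P(E)$ are at most $p$, its row sums lie in $[\mu/4,3\mu]$, and its $K$th eigengap is at least $\mu/2$. So $P(E)\in\mathcal P$ when $\kappa\le1/(256K)$. Its leading eigenspace is spanned by $K-1$ fixed vectors and by
$$u(E)=(\hat x,\hat y)/\sqrt2,$$
where $\hat x,\hat y$ are the leading singular vectors of $xx^\top+E$. We choose the sign so that $u(E)^\top u(0)>0$.

The edge probabilities that depend on $E$ lie in $[p/8,3/4]$. Bounding each Bernoulli divergence by its $\chi^2$ divergence gives, for one graph,
$$\operatorname{KL}(P(E)\,\|\,P(0))\le32\mu^2\|E\|_F^2/p\le Cdn\|E\|_F^2.\tag{14}$$

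**Lemma 1.** *Let $\|E\|\le1/10$ and $\beta=\|Ex\|+\|E^\top x\|$. Then $\operatorname{dist}(u(E),u(0))\le\beta$, $\|\hat x-x\|+\|\hat y-x\|\le C\beta$, and*
$$z^\top\hat x=z^\top Ex+z^\top EE^\top x+O\big(\beta\,(|x^\top Ex|+\|E\|^2)\big).\tag{15}$$

*Proof.* We have $\|(\mathsf B(E)-I)u(0)\|\le\beta/\sqrt2$, and all eigenvalues of $\mathsf B(E)$ except the largest are at most $1/10$. Expanding $u(0)$ in eigenvectors gives the first two claims. In particular, $x^\top\hat x$ and $x^\top\hat y$ are $1-O(\beta^2)$ and exceed $1/2$.

Let $s_1\in[0.9,1.1]$ be the leading singular value. The identity $s_1x^\top\hat x=x^\top\hat y+x^\top E\hat y$ gives $s_1=1+O(|x^\top Ex|+\beta^2)$. Since $z\perp x$,
$$s_1^2\,z^\top\hat x=(z^\top Ex)(x^\top\hat x)+z^\top EE^\top\hat x.$$
Replacing $\hat x$ by $x$ on the right costs $O(\beta^3+\beta\|E\|^2)$. Both main terms are $O(\beta)$, and $\beta\le2\|E\|$. Dividing by $s_1^2$ proves (15). ∎

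Since $\beta\le1/5$, any two vectors $u(E)$ have inner product at least $1/2$. So Assumption 2 holds in this submodel, and every Procrustes rotation is the identity. The varying column of $\overline U^\star$ is the normalized average of the $u(E_r)$.

#### A.3.2 The first two terms of (6)

Pair the $4n/5$ coordinates of the first group, and place $\pm(1,-1)$ on each pair. After normalization, the Varshamov–Gilbert bound gives $e^{cn}$ unit vectors $v\perp x$ with $\|v\|_\infty\le C/\sqrt n$ and pairwise distances at least $c$. Put
$$x_v=\sqrt{1-\delta^2}\,x+\delta v,\qquad E_v=x_vx_v^\top-xx^\top.$$
For small $\delta$, these matrices lie in $\mathcal Q$ and their eigenspaces are $c\delta$-separated. By (14), each graph contributes divergence at most $Cdn\delta^2$.

First give all $J+1$ graphs the mean $P(E_v)$, with $\delta=c(Jd)^{-1/2}$. Next give the sources the mean $P(0)$ and the target the mean $P(E_v)$, with $\delta=c\min(d^{-1/2},H,b)$. Both families lie in $\Theta(H,b)$ and have total divergence at most a small multiple of $n$. Fano's inequality (Tsybakov, 2009, Theorem 2.5) gives risk at least $c\delta$ in each case.

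#### A.3.3 Two populations with the same graph distribution

Call a function of $E$ *multilinear* if it is affine in each entry. The probability of any graph under $P(E)$ is multilinear. Fix a sufficiently small constant $\sigma_0$, and consider two cases:
$$\text{(I)}\ \ t=1,\ \sigma=\sigma_0;\qquad\qquad\text{(II)}\ \ t=n,\ \sigma=\sigma_0/\sqrt{\log n}.$$
Write $\bar\beta=\sigma/\sqrt{nt}$. Constants $C$ below do not depend on $\sigma_0$.

**Lemma 2.** *In each case, for large $n$, there are probability measures $\pi_+,\pi_-$ on $\mathcal Q$ such that:*

1. *every multilinear function has the same mean under $\pi_+$ and $\pi_-$;*
2. *$\mathbb E_{\pi_\pm}\beta^2\le C\bar\beta^2$;*
3. *$\mathbb E_{\pi_\pm}\hat x=\mathbb E_{\pi_\pm}\hat y=m_\pm x\pm m'_\pm z$, where $m_\pm\ge1/2$ and $0.2\,\sigma^2/n\le m'_\pm\le0.4\,\sigma^2/n$.*

*Proof.* **Step 1: covariances that differ only on the diagonal.** Let $S$ multiply $x$ by $t^{-1/2}$, multiply $z$ by $t^{1/2}$, and fix their orthogonal complement. Since $D$ swaps $x$ and $z$ and preserves that complement,
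$$SDS=D.$$
The matrix $L=S^2$ has $L_{uu}\le1+tz_u^2\le7/2$ and $\operatorname{tr}L\le2n$.

Let $G_\pm$ have independent entries, equal to $(\sigma/n)g_{uv}$ where $D_{uu}D_{vv}=\pm1$ and to zero elsewhere. The $g_{uv}$ are uniform signs in case (I) and standard Gaussians in case (II). Put $E=SG_\pm S$ and $s=\sigma^2/n^2$. Then
$$\operatorname{Cov}_\pm(E_{uv},E_{u'v'})=\frac s2\big(L_{uu'}L_{vv'}\pm D_{uu'}D_{vv'}\big).\tag{16}$$

**Step 2: moments.** Since $z^\top Lx=0$ and $z^\top Dx=1$, (16) gives
$$\mathbb E_\pm z^\top Ex=0,\qquad\mathbb E_\pm z^\top EE^\top x=\pm\frac s2\operatorname{tr}D=\pm0.3\,\frac{\sigma^2}n.\tag{17}$$
The vector $Gx$ has independent centered coordinates of variance at most $s$. Thus $\mathbb E\|Ex\|^2\le s\operatorname{tr}L/t\le2\bar\beta^2$, and the same holds for $E^\top x$. Also $x^\top Ex=x^\top Gx/t$ has standard deviation at most $\sigma/(nt)$.

Writing $S=S_0+(\sqrt t-1)zz^\top$ with $\|S_0\|\le1$ gives
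$$\|E\|\le3\sqrt t\,\|G\|+t\,|z^\top Gz|.$$
The standard bounds for independent sub-Gaussian entries give $(\mathbb E\|G\|^4)^{1/4}\le C\sigma/\sqrt n$ and $(\mathbb E|z^\top Gz|^4)^{1/4}\le C\sigma/n$. Hence $(\mathbb E\|E\|^4)^{1/4}\le C\sigma\sqrt{t/n}$. By Cauchy–Schwarz,
$$\mathbb E_\pm\big[\beta(|x^\top Ex|+\|E\|^2)\big]\le C\bar\beta\Big(\frac\sigma{nt}+\frac{\sigma^2t}n\Big)\le C\big(n^{-1/2}+\sigma\big)\frac{\sigma^2}n.\tag{18}$$

**Step 3: exact matching inside the cube.** In case (I), the entries of $E$ are independent and centered, and $E\in\mathcal Q$. The two laws already satisfy claim 1, and we take them as $\pi_\pm$.

In case (II), the Gaussian laws must be confined to $\mathcal Q$. For $\theta\in[-1,1]$, let $\gamma_\theta$ be the centered Gaussian law with $\pm$ replaced by $\theta$ in (16). Its covariance is a convex combination of the two endpoint covariances, and each entry has variance at most $7s$. For small $\sigma_0$,
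$$\gamma_\theta\big(E\notin\tfrac12\mathcal Q\big)\le2n^2e^{-c/\sigma^2}\le n^{-8}.\tag{19}$$
Choose a smooth $\chi_0:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and is supported in $[-1,1]$. Put $\chi(E)=\prod_{u,v}\chi_0(10nE_{uv})$.

For multilinear $f$ we have $\partial_{uv}^2f=0$. The Gaussian interpolation formula therefore gives
$$\int\chi f\,d\gamma_1-\int\chi f\,d\gamma_{-1}=\frac s4\int_{-1}^1\sum_{u,v}D_{uu}D_{vv}\,\mathbb E_{\gamma_\theta}\big[f\,\partial_{uv}^2\chi+2\,\partial_{uv}\chi\,\partial_{uv}f\big]\,d\theta.$$
Moreover, $\partial_{uv}f(E)=5n\{f(E^+)-f(E^-)\}$, where $E^\pm$ is $E$ with entry $(u,v)$ set to $\pm1/(10n)$. So the right side equals $\int f\,d\nu$ for a signed measure $\nu$ on $\mathcal Q$ that does not depend on $f$. The derivatives of $\chi$ vanish on $\frac12\mathcal Q$. By (19), the total variation of $\nu$ is at most $Csn^4\cdot n^{-8}\le Cn^{-6}$.

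Write $\nu=\nu^+-\nu^-$ for its Jordan decomposition. The positive measures
$$\chi\gamma_1+\nu^-\qquad\text{and}\qquad\chi\gamma_{-1}+\nu^+$$
agree on all multilinear functions. In particular they have the same mass, which is $1+O(n^{-6})$. Normalize them to obtain $\pi_\pm$.

**Step 4: symmetry.** Average $\pi_\pm$ over transposition and over simultaneous permutations of rows and columns that preserve the two groups. This retains claim 1. It leaves the laws of case (I) and the measures $\chi\gamma_{\pm1}$ unchanged.

Now $\mathbb E\hat x=\mathbb E\hat y$ is constant on each group, so it lies in $\operatorname{span}(x,z)$. Its $x$-coordinate is at least $1/2$ by the proof of Lemma 1. Its $z$-coordinate is given by (15), (17) and (18). In case (II), the cutoff and correction add an error $O(n^{-4})=o(\sigma^2/n)$, by (19) and Cauchy–Schwarz. This proves claim 3 for small $\sigma_0$ and large $n$. Claim 2 follows from Step 2, since $n^{-6}=o(\bar\beta^2)$. ∎

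#### A.3.4 The last term of (6)

Put $q=\min\{1,c_2H/\bar\beta\}$ for a small constant $c_2$, and put $\Delta=q\sigma^2/n$. Under hypothesis $\pm$, draw $E_1,\dots,E_J$ independently from $q\pi_\pm+(1-q)\delta_0$, and set $P_r=P(E_r)$.

By Lemma 2, $\mathbb Eu(E_r)$ has norm at least $1/2$ and is proportional to $(x_\pm,x_\pm)$. Here $x_\pm\in\operatorname{span}(x,z)$ is a unit vector with $x^\top x_\pm>0$ and
$$0.2\Delta\le\pm z^\top x_\pm\le0.8\Delta.$$
Set $P_f=P(x_\pm x_\pm^\top-xx^\top)$. This argument of $P$ lies in $\mathcal Q$ for large $n$. The two target eigenspaces are at distance at least $c\Delta$.

*The data are hard to distinguish.* By claim 1 of Lemma 2, the joint law of all $J$ source graphs is identical under the two hypotheses. The target graph is independent of them. By (14), each target law has divergence at most $Cdn\Delta^2\le C\sigma^4$ from that of $P(0)$. For small $\sigma_0$, Pinsker's inequality shows that the two data laws are within total variation $1/4$.

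*The parameters usually lie in the class.* Since $\Delta\le q\bar\beta$, Lemmas 1 and 2 give $\mathbb Eh_r\le Cq\bar\beta\le H/16$. Independence gives
$$\mathbb E\operatorname{dist}(\overline U^\star,U_f^\star)^2\le\frac{C\bar\beta^2}J\le\frac{C\sigma^2}{Jd}\le\frac{b^2}{16}.$$
By Markov's inequality, the parameters lie in $\Theta(H,b)$ with probability at least $7/8$ under each hypothesis.

*Conclusion.* Under one of the hypotheses, any estimator misses the target by half the separation with probability at least $3/8$. With probability at least $1/4$, this happens while the parameters lie in $\Theta(H,b)$. Hence $\mathcal R(H,b)\ge c\Delta$.

If $H\ge\sqrt\tau$, use case (I). Then $q\ge c$ and $\Delta\ge c\tau$. Otherwise use case (II), which gives
$$\Delta=\min\Big\{\frac{\sigma^2}n,\ c_2H\sigma\Big\}\ge\frac{c\min(\tau,H)}{\log(1/\tau)}.$$
Together with A.2.4 and A.3.2, this proves Theorem 2. ∎

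#### A.3.5 The lower bound in Proposition 1(b)

Use case (I). Every estimator has the same average expectation under $\pi_+$ and $\pi_-$. On the other hand, padding vectors with zeros,
$$(z,0)^\top\Pi(P(E))\,(x,0)=\tfrac12(z^\top\hat x)(x^\top\hat x)=\tfrac12z^\top\hat x+O(\beta^3).$$
By Lemma 2, (18) and $\beta\le2\|E\|$, the two prior means of this quantity differ by at least $c\tau$. So the bias is at least $c\tau/2$ at some $P(E)$. ∎

### A.4 Proof of Proposition 2

By (9), with probability tending to one, $\|A_j-P_j\|\le C\sqrt d$ for all $j$. Work on this event.

The observed bipartite block of $A_j$ is $\mu(xx^\top+E_j)$ with $\|E_j\|\le C/\sqrt d$, and $\hat u_j=u(E_j)$. Lemma 1 applies, and all Procrustes signs are positive. Moreover, $\hat h_r^2\le C/d$ and $N\tilde\rho_r\asymp d$. Every unnormalized weight is then of order $d/\varsigma$, so $w_r\le C/J$, where $C$ may depend on $c_1$.

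For one graph, with $P_{uv}=\mu x_ux_v$ on the block, the unconditional mean of the quadratic term is
$$\mathbb E\,z^\top EE^\top x=\frac1{\mu^2}\sum_{u,v}z_ux_uP_{uv}(1-P_{uv})=\frac1\mu\Big(\sum_uz_ux_u^2\Big)\Big(\sum_vx_v\Big)+O\Big(\frac pd\Big).$$
The two sums are $-a/2$ and $6an/5$. So this mean is $-3/(8\mu)+o(1/d)$.

The quadratic term is a sum over $n$ independent columns $E_{\cdot v}$. For $w\in\{x,z\}$,
$$\mathbb E(w^\top E_{\cdot v})^4\le C(p^2+p/n)/d^4\le Cp^2/d^4.$$
Its variance is therefore $O(np^2/d^4)=O(p/d^3)$. The centered terms $z^\top Ex$ and $x^\top Ex$ have variance $O(p/d^2)$.

By (15), on our event $|z^\top\hat x_j+3/(8\mu)|\le Y_j$, where the $Y_j\ge0$ are identically distributed and $\mathbb EY_j=o(1/d)$. Both $Y_f$ and $\sum_rw_rY_r\le(C/J)\sum_rY_r$ are $o_{\mathbb P}(1/d)$. Hence, with probability tending to one, both $\hat u_f$ and $\bar u$ have inner product at most $-c/d$ with $(z,0)$.

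Since $\hat u_f^\top\bar u>0$, for every $\lambda$ we can write $\widehat U(\lambda)=\alpha\hat u_f+\alpha'\bar u$ with $\alpha,\alpha'\ge0$. As this is a unit vector, $\alpha+\alpha'\ge1$. Its inner product with $(z,0)$ is therefore at most $-c/d$, while $(z,0)$ is orthogonal to $U_f^\star$. ∎
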